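# PACE: Online Causal Learning with the Optimal Constant and a Tight Finite-Confidence Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang (2026) showed that the DAG and edge weights of a linear-Gaussian structural equation model on $p$ nodes can be learned from adaptive interventions with $O(L)$ expected samples as $L=\log(1/\delta)\to\infty$. Their guarantee is asymptotic, and its constant exceeds their lower bound by a factor superexponential in $p$. We propose PACE, an $(\epsilon,\delta)$-correct algorithm whose expected stopping time is at most

$$T^\star L+\widetilde O\big(T^\star p\sqrt L+T^\star(pL)^{2/3}+p^2\big)$$

on every instance and for every $\delta\le1/10$. Here $T^\star$ is the optimal instance-dependent constant. No sparsity or condition-number assumption is needed. We also prove that the term $T^\star p\sqrt L$ is unavoidable in the worst case, up to logarithmic factors, throughout the range $L\le p^2$. The optimal constant therefore becomes uniformly attainable at $\log(1/\delta)=\widetilde\Theta(p^2)$, and no earlier.

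## 1 Introduction

An experimenter who learns a causal model must pay for each intervention and must decide when to stop. Xu and Zhang (2026) formalized this task for linear-Gaussian structural equation models (SEMs). The learner begins without data and must return the true graph and $\epsilon$-accurate weights with probability $1-\delta$. Their algorithm, FOCUS, satisfies

$$\frac1{C_{2\epsilon}(\theta)}\le\liminf_{\delta\downarrow0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le\limsup_{\delta\downarrow0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le\frac1{\kappa_BC_\epsilon(\theta)},\tag{1}$$

where $C_r(\theta)$ is a max–min information rate. If weights are bounded by $A_{\max}$, their definitions give $1/\kappa_B\ge4(pA_{\max})^{2p}$. This exceeds $10^{12}$ in their six-node experiment.

Closing the gap in (1) would still leave a statement about the limit $\delta\downarrow0$. A model has up to order $p^2$ parameters, and its covariance matrix can have a condition number exponential in $p$. The terms that vanish in the limit may therefore dominate at any given $\delta$. This leads to our question: **how close can a learner come to the instance-optimal sample complexity at a prescribed confidence level?**

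We answer it with **P**ilot **A**nd **CE**rtify (PACE). The algorithm fits a model on a pilot sample and certifies it on fresh data. Certification rests on a dichotomy. Either a wrong answer can be refuted by examining at most about $\sqrt L$ structural equations, or the fitted and true graphs disagree on causal direction at more than $\sqrt L$ nodes. The first case is a low-dimensional likelihood problem. In the second case, uniformly spread interventions expose the error quickly.

**Contributions.** **1) Optimal constant with a finite-confidence bound.** We replace $1/(\kappa_BC_\epsilon)$ by the exact constant $T^\star$ and bound the remainder explicitly in $p$ and $\delta$ (Theorem 5.2). **2) Matching finite-confidence lower bound.** For $L\le p^2$, every correct algorithm needs $\widetilde\Omega(T^\star p\sqrt L)$ samples on some instance (Theorem 5.3). **3) Local concentration.** We control log-likelihood ratios uniformly over all changes of $m$ equations, including edge reversals. The dimension cost is $mp$, and no condition number appears (Lemma 4.4).

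## 2 Related Work

**Non-adaptive causal discovery.** Linear-Gaussian DAGs with equal noise variances are identifiable from observations (Peters and Bühlmann, 2014). Chen et al. (2019) learn their order from the top down, and Daskalakis et al. (2025) obtain sample bounds free of the condition number. Our pilot uses the same top-down scheme with regression residuals. It tests interventional means, so the variances may be unequal.

**Adaptive causal discovery.** Elahi et al. (2024) give a track-and-stop method for discrete variables with a known observational distribution. The closest work is Xu and Zhang (2026), from which we take the model, the correctness criterion and the reduction to extreme intervention values.

**Fixed-confidence pure exploration.** Exact asymptotic constants are known for bandits with one correct answer (Garivier and Kaufmann, 2016), finitely many (Degenne and Koolen, 2019) and infinitely many (Poiani et al., 2025a). Poiani et al. (2025b) give finite-confidence analyses of the tracking algorithms. These works treat one-parameter exponential families. Our definition of $T^\star$ and Theorem 3.3 adapt their ideas to the present model. Simchowitz et al. (2017) and Wagenmaker and Foster (2023) show in other settings that asymptotic constants can be unattainable at finite horizons. Separating exploration from verification follows Karnin (2016), and our likelihood test uses the sample splitting of Wasserman et al. (2020).

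**Testing convex hypotheses.** Moment-matching priors show that testing membership in an orthant is almost as hard as estimation (Juditsky and Nemirovski, 2002; Blanchard et al., 2018; see also Cai and Low, 2011). Our lower bound embeds this phenomenon in the orientation of a causal chain.

## 3 Problem Formulation

**Notation.** For a matrix $M$, we write $M_j$ for row $j$ and $M_J$ for the rows in $J$. The operator, Frobenius, nuclear and entrywise maximum norms are $\|M\|$, $\|M\|_F$, $\|M\|_*$ and $\|M\|_{\max}$. The standard basis vectors are $e_k$. Throughout, $p\ge2$, $\delta\le1/10$ and $L=\log(1/\delta)$.

### 3.1 Linear Gaussian Causal Model and Interventions

A *model* $\theta=(D,A,\Sigma)$ specifies

$$X=AX+\zeta,\qquad\zeta\sim\mathcal N(0,\Sigma),\qquad\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0,$$

where $A_{jk}$ is the weight of the edge $k\to j$ in the DAG $D$. The *equation* of node $j$ is the pair $(A_j,\sigma_j)$. Each sample is drawn either passively or under $\operatorname{do}(X_k=u)$, for a chosen node $k$ and a value $u$ in a known interval. Let $u_k$ be an endpoint of that interval with the largest modulus.

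**Assumption 3.1 (Bounded parameter class).** The class $\Theta$ consists of all models whose nonzero weights satisfy $\beta\le|A_{jk}|\le A_{\max}$ and whose noise levels satisfy $\sigma_{\min}\le\sigma_j\le\sigma_{\max}$. Moreover, $u_{\min}\le|u_k|\le C_{\max}$. All these bounds are positive and known.

This is the class of Xu and Zhang, with $\beta=\beta_{\min}$. The only addition is $u_{\min}>0$, which excludes the interval $\{0\}$. The letter $c$ and the symbols $\lesssim$ and $O(\cdot)$ refer to constants that depend only on $A_{\max},\sigma_{\min},\sigma_{\max},u_{\min},C_{\max}$. They never depend on $p,\beta,\epsilon,\delta$ or the instance.

The KL divergence between two models under $\operatorname{do}(X_k=u)$ is a constant plus a nonnegative multiple of $u^2$ (Xu and Zhang, 2026, Appendix A). It is therefore largest at $u_k$. Our algorithm uses only the actions $a\in\{0,1,\dots,p\}$, where $0$ is passive observation and $k\ge1$ is $\operatorname{do}(X_k=u_k)$. Our lower bounds allow all intervention values. We write

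$$K_a(\theta,\lambda)=\operatorname{KL}(P_a^\theta\,\|\,P_a^\lambda).$$

Set $B^\theta=B^{\theta,0}=\Sigma^{-1/2}(I-A)$. For $k\ge1$, let $B^{\theta,k}$ be this matrix with row $k$ replaced by $e_k^{\mathsf T}/u_k$.

### 3.2 Fixed-Confidence Online Causal Learning

An algorithm chooses actions adaptively, stops at a time $\tau_\delta$, and returns a graph $\widehat D$ and a weight matrix $x$. Fix $0<\epsilon\le\beta/2$.

**Definition 3.2 ($(\epsilon,\delta)$-correctness).** The answer $(\widehat D,x)$ is *correct* for $\theta$ if $\widehat D=D^\theta$ and $\|x-A^\theta\|_{\max}<\epsilon$. An algorithm is *$(\epsilon,\delta)$-correct* if, under every $\theta\in\Theta$, it stops with a correct answer with probability at least $1-\delta$.

### 3.3 The Exact Information-Theoretic Limit

Let $\operatorname{Alt}(D,x)$ be the set of $\lambda\in\Theta$ for which $(D,x)$ is incorrect. With $w$ ranging over probability vectors on the actions, define

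$$C^\star(\theta)=\sup_{x,w}\ \inf_{\lambda\in\operatorname{Alt}(D^\theta,x)}\sum_aw_aK_a(\theta,\lambda),\qquad T^\star(\theta)=\frac1{C^\star(\theta)}.$$

The rate $C_r(\theta)$ in (1) instead takes the infimum over models that have another graph or satisfy $\|A^\lambda-A^\theta\|_{\max}\ge r$. The choice $x=A^\theta$ and the triangle inequality give $C_\epsilon\le C^\star\le C_{2\epsilon}$.

**Theorem 3.3 (Asymptotic lower bound).** Every family of $(\epsilon,\delta)$-correct algorithms satisfies $\liminf_{\delta\downarrow0}\mathbb E_\theta[\tau_\delta]/L\ge T^\star(\theta)$ for every $\theta\in\Theta$.

**Proposition 3.4 (Range of the constant).** For every $\theta\in\Theta$, we have $\beta^{-2}\lesssim T^\star(\theta)\lesssim p(p+\epsilon^{-2})$.

**Our goal.** We seek the smallest ratio $\mathbb E_\theta[\tau_\delta]/(T^\star(\theta)L)$ that one algorithm can guarantee on all instances, as a function of $p$ and $\delta$.

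## 4 PACE: Pilot and Certify

PACE runs in rounds indexed by a sample size $N$ that doubles. Its parameters are

$$m=\min\{p,\lceil\sqrt L\rceil\},\qquad\gamma=\tfrac1{20}\min\{1,(p^2/L)^{1/3}\},\qquad\ell_N=\log(pNL),\qquad L_N=L+\log N.$$

### 4.1 Pilot Estimation

The pilot draws $pN$ passive samples and $N$ samples from each intervention.

It first builds an order, starting from the empty list $P$. For each $j\notin P$, it regresses $X_j$ on $X_P$ using the passive samples. Node $j$ *passes* if, under every action $k\notin P\cup\{0,j\}$, the residual has sample mean of modulus at most $\beta u_{\min}/2$ and sample second moment at most $4\sigma_{\max}^2$. The passing node of smallest index is appended to $P$. If no node passes, the pilot fails.

Next, each node $j$ is regressed on its predecessors by least squares, using all samples with $a\ne j$. Coefficients of modulus at least $\beta/2$ define the parents of $j$. A refit on these parents gives the weights and the unbiased residual variance. Call the result $\widehat\theta=(\widehat D,\widehat A,\widehat\Sigma)$. It need not lie in $\Theta$.

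We measure its error through the matrices $F^a=B^{\widehat\theta,a}(B^{\theta,a})^{-1}-I$.

**Lemma 4.1 (Pilot accuracy).** Let $\ell\ge\log p$ and $N\ge c\,\ell(p+\beta^{-2})$, with $c$ large enough. There is a deterministic $\eta\lesssim\sqrt{\ell/N}$ such that, with probability at least $1-e^{-6\ell}$,

$$\widehat D=D^\theta,\qquad\|\widehat A-A^\theta\|_{\max}\le\eta,\qquad\max_{a,j}\|F^a_j\|\le\eta,\qquad\|F^0\|_{\max}\le\eta/\sqrt p.\tag{2}$$

### 4.2 Patches and the Intervention Allocation

An equation for node $j$ is *wrong* for $(D,x)$ if its parent set differs from that of $j$ in $D$, or if one of its weights differs from the corresponding entry of $x_j$ by at least $\epsilon$.

**Definition 4.2 (Patch).** A *patch* of $(D,x)$ is a family $\lambda_J$ of equations for a set $J$ of at most $m$ nodes, with three properties:

- Each equation obeys the bounds of Assumption 3.1.
- At least one equation is wrong for $(D,x)$.
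- Substituting their parent sets into $D$ gives a DAG.

We write $\vartheta[\lambda_J]$ for the model $\vartheta$ with these equations substituted. Define

$$V(\vartheta;x,w)=\inf_{\text{patches }\lambda_J\text{ of }(D^\vartheta,x)}\ \sum_aw_aK_a(\vartheta,\vartheta[\lambda_J]).$$

If $\theta\in\Theta$, every patched model lies in $\operatorname{Alt}(D^\theta,x)$. Hence $\sup_{x,w}V(\theta;x,w)\ge C^\star(\theta)$.

PACE chooses an answer and an allocation such that

$$\widehat C:=V(\widehat\theta;x,w)\ge(1-\gamma)\sup_{x',w'}V(\widehat\theta;x',w').\tag{3}$$

The next lemma shows that the additive error of this plug-in step is governed by $m$ rather than $p$.

**Lemma 4.3 (Stability).** Suppose that $\widehat D=D^\theta$ and that all rows of all $F^a$ have norm at most $\eta\le1/(16\sqrt p)$. For any patch and any action, let $K=K_a(\theta,\theta[\lambda_J])$ and $\widehat K=K_a(\widehat\theta,\widehat\theta[\lambda_J])$. Then

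$$\big|\sqrt{\widehat K}-\sqrt K\big|\lesssim\eta\big(\sqrt m+\sqrt{pK}\big),\qquad K_a(\theta,\theta[\widehat\theta_J])\le9m\eta^2.$$

### 4.3 Stopping Rule and the Complete Algorithm

The certification batch contains $n_a$ fresh samples of action $a$, where

$$t=\frac{L_N}{(1-6\gamma)\widehat C}+pN,\qquad n_0=pN+\lceil t(w_0+\gamma)\rceil,\qquad n_k=N+\lceil tw_k\rceil.\tag{4}$$

Its size $n=\sum_an_a$ is at most $(1+\gamma)t+2pN+p+1\le4t$. Two tests are applied to it.

**Patch test.** Let $f_j^\vartheta(X)$ be the conditional density of $X_j$ given its parents under $\vartheta$. The test requires, for every patch of $(\widehat D,x)$,

$$\Lambda(\lambda_J):=\sum_{s=1}^n\ \sum_{j\in J\setminus\{a_s\}}\log\frac{f_j^{\widehat\theta}(X_s)}{f_j^\lambda(X_s)}\ge L_N.\tag{5}$$

**Residual test.** Let $\widehat H^a$ be the sample second-moment matrix of $B^{\widehat\theta,a}X$ under action $a$. Set

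$$b_1=\frac{\beta\sigma_{\min}}{4\sigma_{\max}},\qquad b=\min\Big\{1,\ \frac{b_1}3,\ \frac{b_1u_{\min}}{2\sigma_{\max}}\Big\},$$

so that $b\gtrsim\beta$. The test requires, for all actions $a$ and all nodes $j\ne k$,

$$\|\widehat H^a-I\|\le\tfrac14,\qquad\|(\widehat H^0-I)e_k\|\le b,\qquad|\widehat H^k_{jk}|\le b.\tag{6}$$

The power of the patch test comes from the following inequality. Let $\mathcal L(\lambda)$ be the log-likelihood ratio of $\theta$ to $\lambda$ on the batch.

**Lemma 4.4 (Local concentration).** Let $\ell\ge\log p$ and fix counts $n_a\ge N\ge p\ell$. With $\mathbb P_\theta$-probability at least $1-e^{-6\ell}$, every model $\lambda$ that differs from $\theta$ in at most $m$ equations satisfies

$$\Big|\mathcal L(\lambda)-\sum_an_aK_a\Big|\lesssim\sqrt{mp\ell\,\mathcal K}+\sqrt{p\ell/N}\;\mathcal K,$$

where $K_a=K_a(\theta,\lambda)$ and $\mathcal K=\sum_an_a(K_a+K_0)$.

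> **Algorithm 1: PACE** (with a tuning constant $c_0$)
>
> For each $N\in\{2,4,8,\dots\}$ with $N\ge c_0\gamma^{-2}\ell_N(p+m\beta^{-2})$, in increasing order:
>
> 1. Run the pilot on fresh samples. Abandon the round if the pilot fails, if a fitted edge has modulus below $\beta/2$, or if some $\widehat\sigma_j\notin[\sigma_{\min}/2,2\sigma_{\max}]$.
> 2. Choose $(x,w)$ by (3). Abandon the round if $N\widehat C<c_0\gamma^{-2}m\ell_N$.
> 3. Draw the certification batch (4).
> 4. If (5) and (6) hold, return $(\widehat D,x)$.

**Remark 4.5 (Oracle-based formulation).** Like FOCUS, PACE is stated with optimization oracles, here for (3) and (5). Our results concern samples, and we make no claim of polynomial running time.

## 5 Theoretical Guarantees

Fix $c_0$ sufficiently large, depending only on the five constants listed after Assumption 3.1.

**Theorem 5.1 (Fixed-confidence correctness).** PACE is $(\epsilon,\delta)$-correct.

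**Theorem 5.2 (Expected stopping-time upper bound).** Let $\ell_\star=\log(pL(1+1/\epsilon))$. For every $\theta\in\Theta$ and every $\delta\le1/10$, with $T^\star=T^\star(\theta)$,

$$\mathbb E_\theta[\tau_\delta]\le T^\star L+c\,\ell_\star\cdot\begin{cases}T^\star p\sqrt L+p^2,&L\le p^2,\\ T^\star(pL)^{2/3},&L\ge p^2.\end{cases}$$

In particular, $\lim_{\delta\downarrow0}\mathbb E_\theta[\tau_\delta]/L=T^\star(\theta)\le1/C_\epsilon(\theta)$.

Theorem 5.2 removes both losses in (1), namely the factor $\kappa_B$ and the mismatch between the radii $\epsilon$ and $2\epsilon$. Its remainder depends on the instance only through $T^\star$.

For the converse, let $\Theta_p$ be the class with $\sigma_{\min}=\sigma_{\max}=A_{\max}=1$, intervention intervals $[-1,1]$, and $\beta=2\epsilon=p^{-1/2}$.

**Theorem 5.3 (Finite-confidence lower bound).** Let $p$ exceed an absolute constant, and let $\log10\le L\le p^2$. For every $(\epsilon,\delta)$-correct algorithm on $\Theta_p$, there is $\theta\in\Theta_p$ with

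$$\mathbb E_\theta[\tau_\delta]\gtrsim p^2\sqrt L\qquad\text{and}\qquad T^\star(\theta)\le\frac1{C_\epsilon(\theta)}\lesssim p\log^{9/2}p.$$

The hard instances contain about $p/m$ chains of length $m$, each of which can be reversed only as a whole. Excluding the reversals by intervention costs about $\beta^{-2}Lp/m$ samples. Excluding them passively requires detecting many small violations among about $mp$ weight constraints, which costs about $\beta^{-2}mp$ samples. The two costs meet at $m\approx\sqrt L$, which is also the patch size of PACE.

**Remark 5.4 (Comparison with the lower bound).** Define

$$\mathcal R=\inf_{(\epsilon,\delta)\text{-correct algorithms}}\ \sup_{\theta\in\Theta}\frac{\mathbb E_\theta[\tau_\delta]}{T^\star(\theta)L}.$$

On $\Theta_p$, Proposition 3.4 gives $T^\star\gtrsim p$, which absorbs the additive term $p^2$. Therefore

$$\frac p{\sqrt L\,\log^{9/2}p}\lesssim\mathcal R\lesssim\frac{p\log p}{\sqrt L}\qquad\text{for }\log10\le L\le p^2.$$

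On every class satisfying Assumption 3.1, we have $\mathcal R\le1+c\,\ell_\star(p^2/L)^{1/3}$ for $L\ge p^2$. Thus $L\gg p^2\ell_\star^3$ suffices for the ratio $1+o(1)$, whereas $L\ll p^2/\log^9p$ rules out any bounded ratio on $\Theta_p$.

## 6 Conclusion

PACE attains the exact instance-dependent constant for joint recovery of a causal graph and its weights, with an explicit remainder at finite confidence. Up to logarithms, the worst-case ratio to the asymptotic complexity on $\Theta_p$ is $p/\sqrt{\log(1/\delta)}$ until $\log(1/\delta)$ reaches $p^2$. We have not shown that the additive term $p^2$ is necessary, or that the remainder $(pL)^{2/3}$ is optimal beyond that threshold. Efficient implementations and sharper remainders for sparse graphs are also left open.

## A Proof of Theorem 3.3

We follow the mixed-strategy argument of Degenne and Koolen (2019). Fix $\nu\in(0,1)$ and a small $h>0$. Partition $\{x:\|x-A^\theta\|_{\max}<\epsilon\}$ into finitely many product cells. Each factor of a cell is either a point or an open interval of length at most $h$ that avoids the points $\pm\beta\pm\epsilon$, $\pm A_{\max}\pm\epsilon$ and $\pm\epsilon$.

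Fix a cell and a point $x$ in it. By the minimax theorem, there are finitely many $\lambda_i\in\operatorname{Alt}(D^\theta,x)$ and probabilities $\pi_i$ with

$$\max_a\sum_i\pi_iK_a(\theta,\lambda_i)\le C^\star+\nu.$$

We modify each $\lambda_i$ so that every answer in the cell is incorrect for it. No change is needed if its graph differs from $D^\theta$. Otherwise some edge satisfies, say, $A_{jk}^{\lambda_i}\ge x_{jk}+\epsilon$. Let $I$ be the corresponding factor of the cell. If $A_{jk}^{\lambda_i}<\sup I+\epsilon$, this weight lies in $I+\epsilon$. That interval contains no boundary point of the admissible weights, so we may move the weight to $\sup I+\epsilon$. The other sign is symmetric. For small $h$, uniform continuity keeps the displayed maximum below $C^\star+2\nu$.

Let $n=\lfloor(1-\nu)L/(C^\star+3\nu)\rfloor$, and continue sampling passively if the algorithm stops earlier. Let $\mathcal L_i$ be the log-likelihood ratio of $\theta$ to $\lambda_i$ after $n$ samples. The increments of $\sum_i\pi_i\mathcal L_i$ have conditional mean at most $C^\star+2\nu$ and bounded conditional variance. By Chebyshev's inequality, $\min_i\mathcal L_i\le(1-\nu)L$ with probability tending to one.

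Let $E$ be the event of stopping by time $n$ with graph $D^\theta$ and weights in the cell. Then

$$\mathbb P_\theta\big(E,\ \mathcal L_i\le(1-\nu)L\big)\le e^{(1-\nu)L}\,\mathbb P_{\lambda_i}(E)\le\delta^\nu.$$

Summing over $i$ and over the cells, and adding the error probability $\delta$, gives $\mathbb P_\theta(\tau_\delta\le n)\to0$. Letting $\nu\downarrow0$ finishes the proof. ∎

## B Gaussian Preliminaries

### B.1 Whitened form of the divergences

Under model $\theta$ and action $a$, the vector $z=B^{\theta,a}X$ has independent standard normal coordinates, except that $z_a=1$ when $a\ge1$. In all cases $\mathbb E[zz^{\mathsf T}]=I$. We record three further consequences of the structural equations.

- Column $l$ of $(B^\theta)^{-1}$ equals $\sigma_l$ at position $l$ and is otherwise supported on the descendants of $l$.
- Under action $k\ge1$, we have $\mathbb E[B^\theta X]=(u_k/\sigma_k)e_k$.
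- The matrix $T_k:=B^\theta(B^{\theta,k})^{-1}$ has the form $I+e_kt_k^{\mathsf T}$. Here $\|t_k+e_k\|^2\le(u_k^2+\operatorname{Var}X_k)/\sigma_k^2$, with the variance taken under passive observation. We set $T_0=I$.

For a second model $\lambda$, let $M^a=B^{\lambda,a}(B^{\theta,a})^{-1}$ and $S^a=(M^a)^{\mathsf T}M^a-I$. Then $\det M^a=\prod_{j\ne a}\sigma_j^\theta/\sigma_j^\lambda>0$. The log-likelihood ratio of one sample is $\frac12z^{\mathsf T}S^az-\log\det M^a$. Consequently,

$$K_a(\theta,\lambda)=\Psi(M^a),\qquad\Psi(M):=\sum_i\psi(s_i(M)),\qquad\psi(s):=\tfrac12(s^2-1)-\log s,$$

where the $s_i(M)$ are the singular values. Let $v_k$ be column $k$ of $M^0$ with its $k$th entry set to zero. For $j\ne k$ we have $M_j^k=M_j^0T_k$, so

$$M^k=M^0+v_kt_k^{\mathsf T}+e_k(e_k^{\mathsf T}-M_k^0).\tag{7}$$

**Lemma B.1.** Let $M$ and $M'$ have positive determinants. Put $K=\Psi(M)$ and $S=M^{\mathsf T}M-I$.

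1. We have $M=O+R$ for a rotation $O$ and a matrix $R$ with $\|R\|_F^2\le2K$. Also $\|S\|_F\lesssim\sqrt K+K$.
2. If all singular values of $M$ and $M'$ are at least $1/2$, then $|\sqrt{\Psi(M')}-\sqrt K|\le3\|M'-M\|_F$.
3. Suppose $M$ agrees with $I$ outside a set $J$ of at most $m$ rows. Then $\|S\|_*\lesssim\sqrt{mK}+K$. If all $p$ rows of a matrix or column vector $Y$ have norm at most $y$, then $\|M_JY\|_F\le(\sqrt m+3\sqrt{pK})\,y$.
4. If $M'-M$ has rank at most one, then $\|M'-M\|\le4\sqrt{K+\Psi(M')}$.

*Proof.* (1) Use the polar decomposition, the inequality $\psi(s)\ge\frac12(s-1)^2$, and the identity $s^2-1=2(s-1)+(s-1)^2$.

(2) For $s\ge1/2$ we have $|\psi'(s)|\le3|s-1|$, so $\sqrt\psi$ is 3-Lipschitz there. Now apply Mirsky's (1960) inequality $\sum_i(s_i(M')-s_i(M))^2\le\|M'-M\|_F^2$.

(3) The matrix $S$ has rank at most $2m$, which gives the nuclear bound as in (1). Block triangularity gives $K=\Psi(M_{JJ})+\frac12\|M_{J,J^c}\|_F^2$. Hence

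$$\|M_JY\|_F\le\|M_{JJ}\|\,\|Y_J\|_F+\|M_{J,J^c}\|_F\|Y\|_F\le(1+\sqrt{2K})\sqrt m\,y+\sqrt{2Kp}\,y.$$

(4) Write $M'=O'+R'$ as in (1). The non-real eigenvalues of the rotation $O^{\mathsf T}O'$ occur in conjugate pairs, and $-1$ has even multiplicity. So the two largest singular values of $O'-O$ coincide. Since $O'-O$ differs from $R-R'$ by rank at most one, its second singular value is at most $\|R-R'\|$. Thus $\|M'-M\|\le2\|R-R'\|$. ∎

### B.2 Tail bounds

Let $z_1,\dots,z_n$ be independent vectors of the form in Section B.1, and let $W=\sum_s(z_sz_s^{\mathsf T}-I)$. For fixed unit vectors $v,v'$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives

$$\mathbb P(|v^{\mathsf T}Wv'|\ge nh)\le2\exp(-n\min\{h,h^2\}/c).\tag{8}$$

Suppose $\ell\ge\log p$ and $n\ge p\ell$. Then (8) and a $1/4$-net of the sphere give

$$|v^{\mathsf T}Wv'|\lesssim\sqrt{n\ell},\qquad\|W\|\lesssim\sqrt{np\ell}.\tag{9}$$

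The failure probability can be made any fixed power of $e^{-\ell}$ by enlarging the constants. This allows union bounds over polynomially many events in $p$.

**Lemma B.2.** Let $Y_1,\dots,Y_n$ be i.i.d. Gaussian with arbitrary variance and $|\mathbb EY_1|\ge2h$. Then

$$\mathbb P\big(|\overline Y|\le h,\ \overline{Y^2}\le v\big)\le\exp\big(-\tfrac n8\min\{1,h^2/v\}\big).$$

*Proof.* If the variance is at most $4v$, apply the Gaussian tail bound to $\overline Y$. Otherwise $\mathbb P(\overline{Y^2}\le v)\le\mathbb P(\chi_n^2\le n/4)\le e^{-n/4}$, because a noncentral chi-square variable dominates a central one. ∎

## C Proofs of Lemma 4.1 and Proposition 3.4

### C.1 Regression errors

By (9), we may assume that the sample second moment of $z$ under each action is at least $I/2$. Fix $j$ and a set $P\not\ni j$ that contains the parents of $j$ and none of its descendants.

Let $d$ be the error of the pooled regression on $P$, written as a row vector padded with zeros. The regressors are independent of the noise of node $j$. Given the regressors, $d_P\sim\mathcal N(0,\sigma_j^2\mathcal G^{-1})$, where $\mathcal G$ is their Gram matrix. For any $d$ supported on $P$ and $y=d(B^\theta)^{-1}$,

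$$d_P\mathcal Gd_P^{\mathsf T}\ge\tfrac12pN\|y\|^2,\qquad d_P\mathcal Gd_P^{\mathsf T}\ge\tfrac12N\|y+y_kt_k^{\mathsf T}\|^2\quad(k\ne j).$$

These inequalities involve only the regressors, so we may condition on them.

A linear functional $f$ with $f(d)^2\le\alpha\,d_P\mathcal Gd_P^{\mathsf T}$ for all $d$ has conditional variance at most $\alpha\sigma_j^2$. We use this three times:

- For $y_l$, we may take $\alpha=2/(pN)$.
- For $d_l=yB^\theta e_l$, we may take $\alpha\lesssim1/N$, since $\|B^\theta e_l\|^2\lesssim p$.
- For $y_k\|t_k\|$ with $k\ne j$, we may take $\alpha=8/N$, by the triangle inequality.

Gaussian tails now give

$$\|y\|_\infty\lesssim\sqrt{\frac\ell{pN}},\qquad\|d\|_\infty\lesssim\sqrt{\frac\ell N},\qquad\max_{a\ne j}\|yT_a\|\lesssim\sqrt{\frac\ell N}.\tag{10}$$

The first bound also holds for a regression that uses only the passive samples. The residual variance has at least $pN/2$ degrees of freedom, so $|\sigma_j/\widehat\sigma_j-1|\lesssim\sqrt{\ell/(pN)}$.

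### C.2 Recovering the order

Fix a set $P$ closed under taking ancestors, and fix $j\notin P$. Condition on the passive samples.

Suppose $P$ contains all parents of $j$. An intervention outside $P\cup\{j\}$ leaves the law of $(X_P,X_j)$ unchanged. By (10), the residual is then a centered Gaussian with variance at most $2\sigma_{\max}^2$. Each of its checks fails with probability at most $4e^{-N\beta^2/c}$.

Otherwise, let $k$ be the last parent of $j$ outside $P$ in a topological order. No node of $P$ and no other parent of $j$ descends from $k$. Under action $k$, the residual therefore has mean $A_{jk}u_k$, of modulus at least $\beta u_{\min}$. By Lemma B.2, node $j$ passes with probability at most $e^{-N\beta^2/c}$.

### C.3 Completion of the proofs

*Proof of Lemma 4.1.* Consider the deterministic topological order that always selects the available node of smallest index. A union bound over its prefixes shows that the pilot returns this order. By (10), thresholding then recovers every parent set. Apply (10) again to the true parent sets. For $j\ne a$,

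$$F_j^a=(\sigma_j/\widehat\sigma_j-1)e_j^{\mathsf T}-yT_a/\widehat\sigma_j,$$

and row $a$ of $F^a$ vanishes when $a\ge1$. This proves (2). We used $O(p^3)$ events, so the total failure probability can be made at most $e^{-6\ell}$. ∎

*Proof of Proposition 3.4.* Choose a root $k$ and a node $j\ne k$. Change $A_{jk}$ as follows: replace $0$ by $\beta$, delete a weight of modulus at most $2\beta$, and otherwise reduce the modulus by $\beta$. The new model lies in $\Theta$, and the change has size between $\beta\ge2\epsilon$ and $2\beta$. Under every action, $\mathbb EX_k^2\le\max\{\sigma_{\max}^2,C_{\max}^2\}$. Hence $C^\star\le C_{2\epsilon}\lesssim\beta^2$.

For small $\delta$, Lemma 4.1 with $\ell=L$ shows that the pilot alone is $(\epsilon,\delta)$-correct for some $N\lesssim L(p+\epsilon^{-2})$. It uses $2pN$ samples, so Theorem 3.3 gives the upper bound. ∎

## D Proof of Lemma 4.3

Fix $a$ and write $F=F^a$. The matrix $E=(I+F)^{-1}-I=-F(I+F)^{-1}$ has rows of norm at most $2\eta$. Let $M$ and $\widehat M$ be the matrices of Section B.1 for the two pairs of models, so that $K=\Psi(M)$ and $\widehat K=\Psi(\widehat M)$. Both agree with $I$ outside the rows $J$, and $\widehat M_J=M_J(I+E)$.

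**Case $K\le1/32$.** Lemma B.1(3) gives

$$\|\widehat M-M\|_F\le2\eta(\sqrt m+3\sqrt{pK})\le\tfrac14.$$

The singular values of $M$ are at least $3/4$, so those of $\widehat M$ are at least $1/2$. Lemma B.1(2) gives the claim.

**Case $K>1/32$.** The matrices $B^{\theta,a}$ and $B^{\widehat\theta,a}$ are triangular in the same order. Hence $1+E_{jj}=\widehat\sigma_j/\sigma_j$ for $j\ne a$, and $\det\widehat M/\det M=\prod_{j\in J}(1+E_{jj})$. Expanding $\|\widehat M\|_F^2$ gives

$$2(\widehat K-K)=\langle M^{\mathsf T}M-I,\ E+E^{\mathsf T}+EE^{\mathsf T}\rangle+\sum_{j\in J}\big(\|E_j\|^2+2E_{jj}-2\log(1+E_{jj})\big).$$

The first term is $O(\eta\sqrt p\,K)$ by Lemma B.1(1). The sum is $O(p\eta^2)$, which is also $O(\eta\sqrt p\,K)$. Dividing by $\sqrt K$ proves the claim.

Finally, the matrix of the pair $(\theta,\theta[\widehat\theta_J])$ differs from $I$ only by the rows $F_J$. Lemma B.1(2) bounds its divergence by $9m\eta^2$. ∎

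## E Proof of Lemma 4.4

Let $W^a=\sum_{s:a_s=a}(z_sz_s^{\mathsf T}-I)$ and $W=\sum_aW^a$. By (9), with probability at least $1-e^{-6\ell}$, all actions $a$ and nodes $k$ satisfy

$$\|W\|\lesssim\sqrt{np\ell},\quad\|W^a\|\lesssim\sqrt{n_ap\ell},\quad\|W^k\|_{\max}\lesssim\sqrt{n_k\ell},\quad\|W^kt_k\|_\infty\lesssim\|t_k\|\sqrt{n_k\ell}.\tag{11}$$

This event does not depend on $\lambda$. Let $J$ be the set of changed equations, and put $\overline K_k=K_0+K_k$. By Section B.1,

$$2\Big(\mathcal L(\lambda)-\sum_an_aK_a\Big)=\langle S^0,W\rangle+\sum_{k=1}^p\langle S^k-S^0,W^k\rangle.$$

**The shared term.** Lemma B.1(3) gives $|\langle S^0,W\rangle|\lesssim(\sqrt{mK_0}+K_0)\sqrt{np\ell}$. This has the required form because $nK_0\le\mathcal K$.

**Targets $k\in J$.** By (7), $M^k-M^0$ has rank at most two, so $S^k-S^0$ has rank at most four. Its nuclear norm is therefore at most $2(\|S^k\|_F+\|S^0\|_F)$. Thus

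$$|\langle S^k-S^0,W^k\rangle|\lesssim\sqrt{p\ell\,n_k\overline K_k}+\sqrt{p\ell/N}\;n_k\overline K_k.$$

**Targets $k\notin J$.** Now $M^k-M^0=v_kt_k^{\mathsf T}$, with $v_k$ supported on $J$. Lemma B.1(4) gives $\|v_k\|\|t_k\|\le4\overline K_k^{1/2}$. We have

$$\langle S^k-S^0,W^k\rangle=2v_k^{\mathsf T}M^0W^kt_k+\|v_k\|^2t_k^{\mathsf T}W^kt_k.$$

Apply Lemma B.1(3) with $Y=W^kt_k$ to the first term, and use the operator norm for the second. This yields

$$|\langle S^k-S^0,W^k\rangle|\lesssim\sqrt{m\ell\,n_k\overline K_k}+\sqrt{p\ell/N}\;n_k\overline K_k.$$

There are at most $m$ targets of the first kind and at most $p$ of the second. By the Cauchy–Schwarz inequality, the square-root terms of each kind sum to at most $\sqrt{mp\ell\,\mathcal K}$. ∎

## F Proof of Theorem 5.1

Let $\lambda\in\Theta$ generate the data. Condition on the history before the certification batch of round $N$, and suppose that $(\widehat D,x)$ is incorrect. We show that it is returned with probability at most $e^{-L_N}=\delta/N$. These bounds sum to at most $\delta$. Almost-sure termination follows from the bound on $\mathbb E[\tau_\delta]$ in Appendix G.

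Call $j$ a *conflict* if one of its parents in $\widehat D$ is its descendant in $D^\lambda$, or one of its parents in $D^\lambda$ is its descendant in $\widehat D$.

### F.1 At most $m$ conflicts

If some non-conflict $j$ has a wrong equation in $\lambda$, take $J=\{j\}$. Both $\widehat\theta[\lambda_J]$ and $\lambda[\widehat\theta_J]$ are then acyclic, by the definition of a conflict.

Otherwise, take $J$ to be the set of all conflicts. It contains a wrong equation, and the parent sets outside $J$ agree. The two substituted models then have graphs $D^\lambda$ and $\widehat D$, so they are again acyclic.

In both cases $\lambda_J$ is a patch, and $e^{\Lambda(\lambda_J)}$ is the likelihood ratio of the model $\lambda[\widehat\theta_J]$ to $\lambda$. It has mean one. By Markov's inequality, (5) holds with probability at most $e^{-L_N}$.

### F.2 More than $m$ conflicts

Here $m<p$, so $m^2\ge L$. Put $R=B^{\widehat\theta}(B^\lambda)^{-1}$. The passive residuals $B^{\widehat\theta}X$ have law $\mathcal N(0,RR^{\mathsf T})$.

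If $\|RR^{\mathsf T}-I\|>1/2$, a chi-square bound along an eigenvector shows that (6) holds with probability at most $2e^{-n_0/c}$. If that norm is at most $1/2$ but some column of $RR^{\mathsf T}-I$ has norm above $2b$, then (8) bounds the probability by $2e^{-n_0b^2/c}$.

In the remaining case $\|R\|^2\le3/2$ and $\|R^{-1}\|^2\le2$. The identity $R^{-1}-R^{\mathsf T}=R^{-1}(I-RR^{\mathsf T})$ then gives

$$\|R^{-1}-R^{\mathsf T}\|_{\max}\le3b\le b_1.$$

Consider a conflict $j$ of the first kind. Among its $\widehat D$-parents that descend from it in $D^\lambda$, let $l$ be the last in a topological order of $D^\lambda$. Neither $j$ nor any other $\widehat D$-parent of $j$ descends from $l$ in $D^\lambda$. Hence

$$|R_{jl}|=\sigma_l^\lambda|\widehat A_{jl}|/\widehat\sigma_j\ge b_1.$$

For a conflict of the second kind, the same argument with the models exchanged gives $|(R^{-1})_{jl}|\ge2b_1$ for some $l\ne j$. Therefore $|R_{lj}|\ge b_1$.

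Let $I_k=\{j\ne k:|R_{jk}|\ge b_1\}$. Each entry accounts for at most two conflicts, so $\sum_k|I_k|\ge m/2$. Also $|I_k|b^2\le\|R\|^2\le2$.

For nonempty $I_k$, consider under action $k$ the variable

$$Y=|I_k|^{-1/2}\sum_{j\in I_k}\operatorname{sign}(R_{jk})\,B_j^{\widehat\theta}X.$$

Since $\mathbb E[B_j^{\widehat\theta}X]=R_{jk}u_k/\sigma_k^\lambda$, we have $|\mathbb EY|\ge2b\sqrt{|I_k|}$. Test (6) forces $|\overline Y|\le b\sqrt{|I_k|}$ and $\overline{Y^2}\le2$. Lemma B.2 and independence across actions bound the probability of passing by

$$\prod_k\exp(-Nb^2|I_k|/16)\le\exp(-Nb^2m/32).$$

Because $n_0\ge pN$, all three bounds are at most $2e^{-mN\beta^2/c}$. Every round satisfies $mN\beta^2\ge c_0m^2\ell_N\ge c_0L_N/2$. For large $c_0$, the probability is therefore at most $e^{-L_N}$. ∎

## G Proof of Theorem 5.2

Write $\ell=\ell_N$. Call round $N$ *good* if (2) holds and, when a certification batch is drawn, (11) holds for that batch. Given the earlier rounds, a round is good with probability at least $1-e^{-5\ell}$. In Sections G.1 and G.2, the constants $c$ do not depend on $c_0$. Every round satisfies

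$$p\ell/N\le\gamma^2/c_0,\qquad\ell/N\le\beta^2/c_0.\tag{12}$$

### G.1 Quality of the allocation

A good round is not abandoned in Step 1. Lemma 4.3, (12) and Minkowski's inequality give, for all $(x',w')$,

$$\Big|\sqrt{V(\widehat\theta;x',w')}-\sqrt{V(\theta;x',w')}\Big|\le\gamma\sqrt{V(\theta;x',w')}+\Delta,\qquad\Delta=c\sqrt{m\ell/N}.$$

In particular, by (3),

$$\sqrt{\widehat C/(1-\gamma)}\ge(1-\gamma)\sqrt{C^\star}-\Delta.\tag{13}$$

If the round reaches Step 3, then $\Delta\le\gamma\widehat C^{1/2}$. The last two displays then imply

$$V(\theta;x,w)\ge(1-4\gamma)\widehat C,\qquad1/\widehat C\le(1+c\gamma)T^\star.\tag{14}$$

Let $N^\star$ be the first round with $N\ge4c_0\gamma^{-2}m\ell_NT^\star$. Later rounds also satisfy this inequality, since $N/\ell_N$ increases. In a good round with $N\ge N^\star$, we have $\Delta\le\gamma\sqrt{C^\star}$. Then (13) gives $\widehat C\ge C^\star/4$, so the round reaches Step 3.

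### G.2 A good round that reaches Step 3 stops

**Residual test.** We have $\widehat H^a=(I+F^a)(I+W^a/n_a)(I+F^a)^{\mathsf T}$. Both $\|F^a\|$ and $\|W^a\|/n_a$ are $O(\sqrt{p\ell/N})$, which gives the first condition in (6).

The rows and columns of $F^0$ have norm at most $\eta$, and $\|W^0\|/n_0\lesssim\sqrt{\ell/N}$. So the columns of $\widehat H^0-I$ have norm $O(\sqrt{\ell/N})$.

Row $k$ of $F^k$ is zero. Hence, for $j\ne k$,

$$\widehat H^k_{jk}=F^k_{jk}+W^k_{jk}/n_k+F^k_jW^ke_k/n_k=O(\sqrt{\ell/N}).$$

By (12), the last two bounds are at most $b$.

**Patch test.** For any patch, $\Lambda(\lambda_J)=\mathcal L(\theta[\lambda_J])-\mathcal L(\theta[\widehat\theta_J])$. By (12) and the arithmetic–geometric mean inequality, the error in Lemma 4.4 is at most $\frac\gamma5\mathcal K+cmp\ell/\gamma$. For the first term this gives

$$\mathcal L(\theta[\lambda_J])\ge\Big(1-\frac\gamma5\Big)\sum_an_aK_a-\frac\gamma5nK_0-\frac{cmp\ell}\gamma.$$

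Since $n\le4t$, the extra $\gamma t$ passive samples in (4) cover the term $\frac\gamma5nK_0$. Using (14),

$$\mathcal L(\theta[\lambda_J])\ge(1-5\gamma)t\widehat C-cmp\ell/\gamma.$$

For the second term, Lemmas 4.3 and 4.4 and the condition in Step 2 give

$$\mathcal L(\theta[\widehat\theta_J])\le18nm\eta^2+cmp\ell/\gamma\le\gamma t\widehat C+cmp\ell/\gamma.$$

Subtracting and inserting the value of $t$ yields

$$\Lambda(\lambda_J)\ge L_N+(1-6\gamma)pN\widehat C-2cmp\ell/\gamma\ge L_N,$$

because $pN\widehat C\ge c_0mp\ell/\gamma^2$.

### G.3 Completion of the proof

Any round that reaches Step 3 has $\widehat C\ge1/N$. Every round therefore uses $O((pNL)^2)=O(e^{2\ell_N})$ samples. Rounds that are not good contribute $\sum_NO(e^{-3\ell_N})=O(1)$ samples in expectation. A round $N>N^\star$ is reached only if round $N/2$ was not good, so these rounds also contribute $O(1)$.

The pilots up to round $N^\star$ use at most $4pN^\star$ samples. At most one good round draws a certification batch. If its index is at most $N^\star$, then (4) and (14) bound the size of the batch by $(1+c\gamma)T^\star L_{N^\star}+4pN^\star$. Hence

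$$\mathbb E_\theta[\tau_\delta]\le T^\star L+c\,(\gamma T^\star L+pN^\star).$$

Proposition 3.4 gives $N^\star\lesssim\gamma^{-2}(p+mT^\star)\ell_\star$ and $T^\star\gtrsim1$.

If $L\le p^2$, then $\gamma=1/20$, $m\le2\sqrt L$ and $L\le p\sqrt L$. This gives the first bound. If $L\ge p^2$, then $m=p$, and both $\gamma L$ and $\gamma^{-2}p^2$ are of order $(pL)^{2/3}$. This gives the second. The limit follows from Theorems 3.3 and 5.1. ∎

## H Proof of Theorem 5.3

All constants in this section are absolute, $\beta=p^{-1/2}$, and $p$ is large. Notation introduced here is local to the section. Set

$$m=3\lceil\sqrt L/12\rceil,\qquad r=\lfloor p/(3m)\rfloor,\qquad q=p-3-rm.$$

Then $\sqrt L/4\le m\le\min\{3\sqrt L,p/3\}$, $r\ge p/(6m)$ and $p/2\le q\le p$.

### H.1 The instances

The *top block* $G=(Z,H_0,H_1,H_2)$ consists of $q$ roots $Z_1,\dots,Z_q$ and three further nodes:

$$H_0=\sum_iZ_i+\text{noise},\qquad H_1=H_0-\sum_iZ_i+\text{noise},\qquad H_2=H_1+\text{noise}.$$

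Under passive observation, $(H_1,H_2)$ is independent of $Z$ and has bounded variances.

The other nodes form $r$ chains of length $m$. Let $S$ be the shift matrix, with $(SY)_t=Y_{t-1}$ and $(SY)_1=0$. Each chain $Y\in\mathbb R^m$ obeys

$$Y=\beta SY+\Gamma G+\zeta.$$

To define $\Gamma$, let

$$Q=(I-\beta S^{\mathsf T})(I-\beta S)^{-1},\qquad g=(2,1,3,2,1,3,\dots)^{\mathsf T}.$$

Let $h_t=1-\beta/4$ for $1<t<m$, and let $h_1=h_m=1-2\beta$. The columns of $\Gamma$ for $H_0$, $H_1$ and $H_2$ are $0$, $(h_t)_t$ and $((-1)^th_t)_t$. Its columns for $Z$ form the matrix

$$\Gamma_Z=Q^{-1}(\beta g\mathbf 1^{\mathsf T}+\xi).$$

Each chain has its own matrix $\xi\in\mathbb R^{m\times q}$. It vanishes outside the *active* rows, those with $g_t=1$, and satisfies $\|\xi\|_{\max}\le\beta^2/2$. We also write $\xi$ for these matrices stacked together, and we call the resulting model $\theta_\xi$.

In the maximum row-sum norm, $Q^{\pm1}=I\pm\beta(S-S^{\mathsf T})+O(\beta^2)$. The entries of $\Gamma_Z$ in active rows therefore equal $\beta+\beta^2+\xi_{ti}+O(\beta^3)\ge\beta$. Its other entries equal $\beta g_t+O(\beta^2)$. Thus $\theta_\xi\in\Theta_p$.

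### H.2 Instances with a feasible reversal

**Lemma H.1.** Let $n=\lfloor\alpha mp^2\rfloor$ for a sufficiently small absolute constant $\alpha>0$. If $\xi\ge0$, every $(\epsilon,\delta)$-correct algorithm has $\mathbb P_{\theta_\xi}(\tau_\delta\le n)\le1/2$.

*Proof.* Some chain receives at most $n/r$ interventions in expectation up to time $\tau_\delta\wedge n$. Let $\lambda$ replace its equations by

$$Y=\beta S^{\mathsf T}Y+Q\Gamma G+\zeta.$$

The new weights on $Z$ are $\beta g_t+\xi_{ti}\ge\beta$. The new weights on $H_1$ and $H_2$ have modulus $1-\beta/4+O(\beta^2)$ at interior nodes and $1-2\beta\pm\beta+O(\beta^2)$ at the ends. So $\lambda\in\Theta_p$, and its graph differs from that of $\theta_\xi$.

For this pair, $M^0$ is the identity apart from one diagonal block $Q$. We have

$$Q^{\mathsf T}Q-I=\beta^2(I-\beta S)^{-\mathsf T}(SS^{\mathsf T}-S^{\mathsf T}S)(I-\beta S)^{-1}.$$

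The middle factor has only two nonzero entries, so $K_0=\Psi(Q)=O(\beta^4)$.

For $k$ outside the chain, (7) gives $M^k=M^0$. For $k$ in the chain, $\operatorname{Var}X_k=O(1)$ because $q\beta^2\le1$, and hence $\|t_k\|=O(1)$. Then (7) gives $\|M^k-M^0\|_F=O(\beta)$, and Lemma B.1(2) gives $K_k=O(\beta^2)$.

The divergence between the stopped histories is therefore

$$O(n\beta^4+n\beta^2/r)=O(\alpha m^2)=O(\alpha L).$$

Suppose $\mathbb P_{\theta_\xi}(\tau_\delta\le n)>1/2$. The event of stopping by time $n$ with the graph of $\theta_\xi$ then has probability at least $0.4$ under $\theta_\xi$ and at most $\delta$ under $\lambda$. By data processing, as in Kaufmann et al. (2016), the divergence is at least $0.4L-\log2\ge0.09L$. This is a contradiction for small $\alpha$. ∎

### H.3 Instances with a large information rate

**Lemma H.2.** Suppose that, in every chain, at least $s$ entries of $\xi$ equal $-\nu<0$. Then $C_\epsilon(\theta_\xi)\gtrsim\min\{\beta^2,s\nu^2\}$.

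*Proof.* We use the purely passive design. Let $\lambda\in\Theta_p$ satisfy $K_0:=K_0(\theta_\xi,\lambda)\le\omega^2\beta^2$ for a small absolute constant $\omega$. We show that either all weights of $\lambda$ differ from those of $\theta_\xi$ by less than $\beta/2$, in which case the graphs agree, or $K_0\gtrsim s\nu^2$. Call a quantity *small* if it is $O(\omega\beta+\beta^2)$.

*Step 1: the order.* By Lemma B.1(1), the two covariance matrices agree within a factor $1.1$ in the Loewner order. Fix a topological order of $\lambda$. Under $\theta_\xi$, every node then has conditional variance at most $1.1$ given its predecessors.

We claim that the order respects the five layers $Z$, $H_0$, $H_1$, $H_2$ and the chain nodes. Otherwise, let $j$ be the first node that precedes a node of an earlier layer. Its predecessors all lie in earlier layers, and they omit some node $i$ of the layer just before that of $j$. The noises of $i$ and $j$ are independent of these predecessors. The total effect of $i$ on $j$ has modulus $1+O(\beta)$. The conditional variance of $X_j$ is thus at least $2-O(\beta)$, a contradiction.

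*Step 2: the skeleton.* Let $b_j$ be the population regression vector of $X_j$ on its predecessors under $\theta_\xi$. The chain rule for KL divergence gives

$$\operatorname{Var}_{\theta_\xi}\big((A^\lambda_j-b_j)X\big)\le2K_0.$$

The precision matrix of $G$ has diagonal entries at most $3$. Hence every row vector $d$ satisfies

$$\|d\|_\infty^2\le3\operatorname{Var}(dG).\tag{15}$$

For top nodes, $b_j$ is the true row. So the top weights of $\lambda$ have small errors.

Given $G$, the chains are independent, each with covariance $I+\beta(S+S^{\mathsf T})+O(\beta^2)$ in operator norm. For a chain node $j$, the part of $b_j$ on chain nodes therefore equals $\beta$ on the preceding neighbors of $j$ and zero elsewhere, up to $O(\beta^2)$ in Euclidean norm. The same holds for $A^\lambda_j$ up to a small error. Small weights must vanish. So the edges of $\lambda$ among chain nodes form an orientation of the original chains, with weights $\beta$ up to small errors.

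*Step 3: no partial reversal.* Fix a chain. Let $A'$ be its internal weight matrix in $\lambda$, let $\Gamma'$ hold its weights on $G$, and put $Q'=(I-A')(I-\beta S)^{-1}$. The chain rule gives

$$K_0\ge\Psi(Q')+\tfrac12\mathbb E\|(Q'\Gamma-\Gamma')G\|^2.\tag{16}$$

By (15), $\Gamma'-Q'\Gamma$ has small entries. In particular, the $H_0$ column of $\Gamma'$ is zero.

Let $\rho_t\in\{0,1\}$ indicate that the edge $\{t,t+1\}$ is reversed. Up to a small row-sum error, row $t$ of $Q'$ is $e_t^{\mathsf T}+\beta\rho_{t-1}e_{t-1}^{\mathsf T}-\beta\rho_te_{t+1}^{\mathsf T}$. At an interior node, the weights on $H_1$ and $H_2$ therefore have moduli

$$1-\beta/4+\beta(\rho_{t-1}-\rho_t)\qquad\text{and}\qquad1-\beta/4-\beta(\rho_{t-1}-\rho_t),$$

up to small errors. The bound $A_{\max}=1$ forces $\rho_{t-1}=\rho_t$. So each chain either keeps its orientation or is fully reversed. If no chain is reversed, every weight of $\lambda$ has a small error, and we are done.

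*Step 4: a full reversal.* Suppose a chain is reversed, with internal weights $\beta+d_t$. The $(t,t+1)$ entry of

$$(I-\beta S)^{\mathsf T}(Q'^{\mathsf T}Q'-I)(I-\beta S)$$

is $-d_t$. Lemma B.1(1) and (16) give $\|d\|\lesssim\sqrt{K_0}$.

Row $t$ of $(Q'-Q)\Gamma_Z$ is $-d_t$ times row $t+1$ of $(I-\beta S)^{-1}\Gamma_Z$. The latter has norm $O(\sqrt q\,\beta)=O(1)$. So $\|(Q'-Q)\Gamma_Z\|_F\lesssim\sqrt{K_0}$.

The $H_0$ columns vanish, and $(H_1,H_2)$ is independent of $Z$. Hence (16) also gives $\|Q'\Gamma_Z-\Gamma'_Z\|_F\lesssim\sqrt{K_0}$. Together,

$$\|\beta g\mathbf 1^{\mathsf T}+\xi-\Gamma'_Z\|_F^2\lesssim K_0.$$

At least $s$ entries of $\beta g\mathbf 1^{\mathsf T}+\xi$ equal $\beta-\nu$, which is at distance $\nu$ from the admissible weights. Thus $K_0\gtrsim s\nu^2$. ∎

### H.4 Moment matching under adaptive interventions

Set $k=\lceil3\log_2p\rceil$, $\overline\xi=\beta^2/(2\sqrt m)$ and $\nu=\overline\xi/k^2$. Let $U+k\sim\operatorname{Bin}(2k,1/2)$. We draw the active entries of $\xi$ independently as $\nu(U^2-1)$. The prior $\Pi_0$ conditions $U$ to be odd, and $\Pi_1$ conditions it to be even. They have the following properties.

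- Under both priors, $\|\xi\|_{\max}\le\overline\xi$.
- Under $\Pi_0$, we have $\xi\ge0$.
- Under $\Pi_1$, an active entry equals $-\nu$ with probability $2\binom{2k}k4^{-k}\ge k^{-1/2}$.
- The moments of order below $k$ agree, because the $2k$th finite difference annihilates polynomials of degree below $2k$.

**Lemma H.3.** For $n$ as in Lemma H.1 and $\alpha$ small enough, every algorithm satisfies

$$|\mathbb P_{\Pi_1}(\tau_\delta\le n)-\mathbb P_{\Pi_0}(\tau_\delta\le n)|\le0.03.$$

*Proof.* We pass to a more informative experiment with a fixed Gram matrix. Continue sampling passively to time $n$ if the algorithm stops earlier.

Given the action, the law of the top block $G_s$ does not depend on $\xi$. The values of a chain are a known function of the action, of $G_s$, and of $\xi Z_s+Q\zeta_s$. Since $QQ^{\mathsf T}\succeq I/2$, they can be simulated from $G_s$ and the response

$$y_s=\xi Z_s+\mathcal N(0,I/2).$$

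We give these responses to the learner.

Each $Z_s$ is a fresh standard Gaussian vector $Z_s^\circ$ with at most one previously chosen coordinate replaced by a value in $[-1,1]$. Therefore

$$\mathbb E\Big\|\sum_{s\le n}Z_sZ_s^{\mathsf T}\Big\|\le2\,\mathbb E\Big\|\sum_{s\le n}Z_s^\circ Z_s^{\circ\mathsf T}\Big\|+4n\lesssim n.$$

By Markov's inequality, there is a deterministic $\overline n\lesssim n$ such that this Gram matrix is at most $\overline nI$ with probability at least $0.99$, under every $\xi$.

Halt the experiment just before any response whose covariate would violate this bound. This changes the probability of $\{\tau_\delta\le n\}$ by at most $0.01$. At the end, let $\mathcal G\preceq\overline nI$ be the Gram matrix of the covariates used. Reveal $q$ further responses, whose covariates are the columns of $(\overline nI-\mathcal G)^{1/2}$.

The total Gram matrix is now exactly $\overline nI$. The likelihood ratio of $\xi$ to $0$ is

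$$\exp\big(2\langle\xi,\mathcal S\rangle-\overline n\|\xi\|_F^2\big),\qquad\mathcal S=\sum_sy_sZ_s^{\mathsf T}.$$

So $\mathcal S$ is sufficient. The ratio has mean one for every real matrix $\xi$, which identifies the moment generating function of $\mathcal S$. It follows that, under $\xi$, the entries of $\sqrt{2/\overline n}\,\mathcal S$ are independent $\mathcal N(\sqrt{2\overline n}\,\xi_{ti},1)$. Since $\overline\xi^{\,2}=1/(4mp^2)$, these means have modulus at most $1/2$ for small $\alpha$.

Let $f_0$ and $f_1$ be the mixture densities of one active entry, and let $\varphi$ be the standard normal density. The Hermite expansion $\varphi(y-\mu)/\varphi(y)=\sum_i\mu^i\mathrm{He}_i(y)/i!$ and the matching moments give

$$\|f_1-f_0\|_1^2\le\int\frac{(f_1-f_0)^2}\varphi\le\sum_{i\ge k}\frac{(2\cdot2^{-i})^2}{i!}\le4e\cdot4^{-k}.$$

There are at most $p^2$ active entries. The total variation distance between the two mixtures is thus at most $p^22^{1-k}\le0.01$. Adding the two halting errors proves the lemma. ∎

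### H.5 Completion of the proof

Lemmas H.1 and H.3 give $\mathbb P_{\Pi_1}(\tau_\delta>n)\ge0.47$. Each chain has $mq/3$ active entries. By a Chernoff bound and a union bound over the chains, with $\Pi_1$-probability at least $0.99$ every chain has at least $s=mq/(6\sqrt k)$ entries equal to $-\nu$.

Some $\xi$ with this property therefore satisfies $\mathbb P_{\theta_\xi}(\tau_\delta>n)\ge0.46$. For this instance,

$$\mathbb E_{\theta_\xi}[\tau_\delta]\ge0.46\,n\gtrsim p^2\sqrt L.$$

Finally, $s\nu^2\ge\beta^2/(48k^{9/2})$, so Lemma H.2 gives $1/C_\epsilon(\theta_\xi)\lesssim p\log^{9/2}p$. ∎
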